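# A Law-of-Large-Numbers Proof of the Per-Sensor Measurement Limit for Jointly Typical Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Park, Jang and Lee studied a multiple sensor system in which $K$-sparse signals with a common support are observed through independent Gaussian matrices in Gaussian noise. Their main theorem says that, with any fixed number $M>K$ of measurements per sensor, the failure probability of a jointly typical decoder tends to zero as the number of sensors grows. We give a proof of a few lines that uses no tail bound. The proof assumes that the squared non-zero coefficients are at least $\mu>0$ and that the decoder tolerance satisfies $0<\delta<(1-K/M)\mu$. The original statement omits the upper limit on $\delta$, but it is false without one, and this range cannot be enlarged in terms of $\mu$. As complements, we recover the known exponential bound and find the critical tolerance for every deterministic signal sequence with a common support.**

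Keywords–Multiple Sensor System, Compressive Sensing, Joint Typicality, Per-Sensor Measurements, Law of Large Numbers

## I. Introduction

In a multiple sensor system (MSS), many sensors observe one source and report to a central unit. Their signals are sparse and have their non-zero coefficients in the same positions. Each sensor sends a few random linear measurements without consulting the others. The central unit tries to find the common support set, after which it can estimate each signal by least squares.

The question is how small the number of per-sensor measurements (PSM) can be when sensors are plentiful. Park, Jang and Lee [1] adapted the jointly typical decoder of Akçakaya and Tarokh [3] to this system. Their main result, Theorem 1 of [1], says that for independent Gaussian sensing matrices and Gaussian noise, one more measurement than the sparsity is enough. The details are deferred there to a separate manuscript.

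A full proof, with the necessary restriction on the decoder tolerance, appears in Park, Yu and Lee [2, Theorem 3]. It is the simplest earlier proof that we know. It follows the plan of [1]: derive a Chernoff bound for the correct support, derive another for the incorrect supports, show that both exponents are negative, and add the bounds.

We show that none of these estimates is needed. The residual energies of the sensors are not identically distributed, because the signals differ, but they differ only by deterministic scale factors. For the correct support, every factor equals the noise variance. For an incorrect support, the decoder needs only a lower bound on the total energy, so we may replace all the factors by their infimum. In both cases, what remains is an average of i.i.d. variables with mean one, and the law of large numbers finishes the proof.

Section II fixes the model. Section III defines the decoder and proves the only lemma. Section IV proves the main theorem, compares it with earlier work, and adds two complements on which the proof does not depend. Section V concludes.

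## II. System Model

Fix integers $N>K\ge1$ and $M>K$, and a noise variance $\sigma^2>0$. Only the number $S$ of sensors grows. The signals $\mathbf{x}_1,\mathbf{x}_2,\ldots\in\mathbb{R}^N$ are deterministic and share a support set $\mathcal{I}$ with $|\mathcal{I}|=K$. From sensor $s\le S$, the central unit receives

$$\mathbf{r}_s=\mathbf{F}_s\mathbf{x}_s+\mathbf{n}_s. \tag{1}$$

The entries of $\mathbf{F}_s\in\mathbb{R}^{M\times N}$ are $\mathcal{N}(0,1)$ and those of $\mathbf{n}_s\in\mathbb{R}^M$ are $\mathcal{N}(0,\sigma^2)$. All these entries, over all sensors, are independent.

Throughout, $\mathcal{J}$ denotes a $K$-element subset of $\{1,\ldots,N\}$. Put

$$e_{s,\mathcal{J}}=\sum_{i\in\mathcal{I}\setminus\mathcal{J}}x_s(i)^2,\qquad \mu=\inf_{s\ge1}\,\min_{i\in\mathcal{I}}x_s(i)^2 .$$

Thus $e_{s,\mathcal{J}}$ is the energy of $\mathbf{x}_s$ that $\mathcal{J}$ misses. An incorrect set misses at least one index of $\mathcal{I}$, so

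$$e_{s,\mathcal{I}}=0,\qquad e_{s,\mathcal{J}}\ge\mu\quad(\mathcal{J}\ne\mathcal{I}). \tag{2}$$

We assume no upper bound on the signals.

## III. Jointly Typical Decoder and Events

Let $\mathbf{F}_{s,\mathcal{J}}$ consist of the columns of $\mathbf{F}_s$ indexed by $\mathcal{J}$. Let $\mathbf{Q}_{s,\mathcal{J}}$ be the orthogonal projection onto the orthogonal complement of their span.

**Definition 1** ([1]): For a tolerance $\delta>0$, the set $\mathcal{J}$ is *$\delta$-jointly typical* with the received vectors if $\mathbf{F}_{s,\mathcal{J}}$ has rank $K$ for every $s\le S$ and

$$\frac{1}{SM}\left|\sum_{s=1}^S\left(\|\mathbf{Q}_{s,\mathcal{J}}\mathbf{r}_s\|^2-(M-K)\sigma^2\right)\right|<\delta .$$

**Definition 2** ([1]): The event $\mathrm{E}(\mathit{failure})$ occurs if $\mathcal{I}$ is not typical, if some $\mathcal{J}\ne\mathcal{I}$ is typical, or if some $\mathbf{F}_{s,\mathcal{J}}$ with $s\le S$ has rank less than $K$.

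Each column of $\mathbf{F}_{s,\mathcal{J}}$ almost surely avoids the span of the preceding columns, since that span is a proper subspace of $\mathbb{R}^M$. We therefore discard a null event and take all the ranks to be $K$. Write

$$d=M-K,\qquad \eta=\frac{M\delta}{d},\qquad R_{\mathcal{J}}=\frac{1}{Sd}\sum_{s=1}^S\|\mathbf{Q}_{s,\mathcal{J}}\mathbf{r}_s\|^2 .$$

Then every $\mathbf{Q}_{s,\mathcal{J}}$ has rank $d$, and

$$\mathcal{J}\text{ is typical}\iff|R_{\mathcal{J}}-\sigma^2|<\eta. \tag{3}$$

The single-sensor calculation in the following lemma is that of Akçakaya and Tarokh [3, proof of Lemma 3.3]. Wainwright [4] uses a related one.

**Lemma 1:** For each $\mathcal{J}$, there are i.i.d. non-negative random variables $u_{1,\mathcal{J}},u_{2,\mathcal{J}},\ldots$ with mean one such that

$$R_{\mathcal{J}}=\frac1S\sum_{s=1}^S(\sigma^2+e_{s,\mathcal{J}})\,u_{s,\mathcal{J}}. \tag{4}$$

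*Proof:* Let $\mathbf{f}_{s,i}$ be column $i$ of $\mathbf{F}_s$. The vector

$$\mathbf{z}_s=(\sigma^2+e_{s,\mathcal{J}})^{-1/2}\Big(\mathbf{n}_s+\sum_{i\in\mathcal{I}\setminus\mathcal{J}}x_s(i)\,\mathbf{f}_{s,i}\Big)$$

is standard Gaussian in $\mathbb{R}^M$. It involves no column indexed by $\mathcal{J}$, so it is independent of $\mathbf{Q}_{s,\mathcal{J}}$. Hence the variables $u_{s,\mathcal{J}}=\|\mathbf{Q}_{s,\mathcal{J}}\mathbf{z}_s\|^2/d$ are i.i.d. in $s$, with mean $\mathbb{E}[\operatorname{tr}\mathbf{Q}_{s,\mathcal{J}}]/d=1$. The projection annihilates the columns indexed by $\mathcal{J}$, so $\mathbf{Q}_{s,\mathcal{J}}\mathbf{r}_s=(\sigma^2+e_{s,\mathcal{J}})^{1/2}\,\mathbf{Q}_{s,\mathcal{J}}\mathbf{z}_s$. This gives (4). ∎

## IV. Main Results

The first theorem is the PSM limit of [1]. The second finds the critical tolerance for a given signal sequence.

**Theorem 1:** In the model of Section II, let $M>K$, $\mu>0$ and $0<\delta<(1-K/M)\mu$. Then, almost surely, $\mathrm{E}(\mathit{failure})$ occurs for only finitely many $S$. In particular, $\Pr\{\mathrm{E}(\mathit{failure})\}\to0$ as $S\to\infty$.

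*Proof:* The condition on $\delta$ says that $0<\eta<\mu$. By the strong law of large numbers, almost surely

$$U_{\mathcal{J}}:=\frac1S\sum_{s=1}^S u_{s,\mathcal{J}}\longrightarrow1$$

for each of the finitely many sets $\mathcal{J}$. By (2) and (4),

$$R_{\mathcal{I}}=\sigma^2U_{\mathcal{I}}\to\sigma^2,\qquad R_{\mathcal{J}}\ge(\sigma^2+\mu)U_{\mathcal{J}}\to\sigma^2+\mu>\sigma^2+\eta\quad(\mathcal{J}\ne\mathcal{I}). \tag{5}$$

By (3), for all large $S$ the set $\mathcal{I}$ is typical and no other set is. Bounded convergence, applied to the indicator of failure, gives the last assertion. ∎

**The hypotheses.** The statement printed in [1] differs from Theorem 1 in two ways.

First, it assumes that $\sigma^2<\min_s e_{s,\mathcal{J}}$ for the incorrect sets $\mathcal{J}$. This implies $\mu\ge\sigma^2$, whereas Theorem 1 needs only $\mu>0$.

Second, it asks only that $\delta>0$, and read literally it is false. Let $x_s(i)^2=\mu>\sigma^2$ for all $s$ and all $i\in\mathcal{I}$, and let $\mathcal{J}$ miss exactly one index of $\mathcal{I}$. Then $R_{\mathcal{J}}=(\sigma^2+\mu)U_{\mathcal{J}}$. If $\eta>\mu$, this incorrect set is typical with probability tending to one. If $\eta=\mu$, that probability tends to $1/2$ by the central limit theorem. So no larger range of $\delta$ works for all signals with a given $\mu$.

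Both changes to the statement are already made in [2, Theorem 3], which has exactly our range of $\delta$.

**Earlier proofs.** The argument of [1] passes through two exponential bounds and two propositions about their limits. In [2], the two bounds are proved in an appendix by the Chernoff method, the second through the smallest eigenvalue of a covariance matrix of order $S(M-K)$. The signs of the exponents are then checked separately. Here the pointwise inequality in (5) removes the dependence on the signals before any probability is estimated. No moment generating function, tail bound or variance is needed, and almost sure recovery comes at no extra cost.

Proving typicality by the law of large numbers is classical [7]. Averaging over sensors is also the idea behind the correlation decoder of Duarte, Baron and their coauthors [5], [6], which was analyzed for noiseless measurements and random coefficients. What we add is the reduction (5), which makes this reasoning apply to the jointly typical decoder with unequal, possibly unbounded, deterministic signals.

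**Finitely many sensors.** The reduction also preserves the known error bound. Conditionally on $\mathbf{Q}_{s,\mathcal{J}}$, the vector $\mathbf{Q}_{s,\mathcal{J}}\mathbf{z}_s$ is standard Gaussian on a $d$-dimensional space. Therefore

$$d\,u_{s,\mathcal{J}}\sim\chi^2_d,\qquad Sd\,U_{\mathcal{J}}\sim\chi^2_{Sd}. \tag{6}$$

This gives a short derivation of the following bound from [2, Section II].

**Corollary 1:** Under the hypotheses of Theorem 1, put $a=1+\eta/\sigma^2$, $b=(\sigma^2+\eta)/(\sigma^2+\mu)$ and $g(t)=\log t-t+1$. Then, for every $S$,

$$\Pr\{\mathrm{E}(\mathit{failure})\}\le2e^{Sd\,g(a)/2}+\left(\binom NK-1\right)e^{Sd\,g(b)/2}. \tag{7}$$

*Proof:* Let $n=Sd$ and $nU\sim\chi^2_n$. By (3), (5) and (6), the failure probability is at most

$$\Pr\{|U-1|\ge a-1\}+\left(\binom NK-1\right)\Pr\{U<b\}.$$

For $\theta<1$ we have $\mathbb{E}e^{\theta nU/2}=(1-\theta)^{-n/2}$. Markov's inequality with $\theta=1-1/t$ shows that $e^{ng(t)/2}$ bounds $\Pr\{U\ge t\}$ for $t>1$, and bounds $\Pr\{U\le t\}$ for $0<t<1$. This handles $\Pr\{U\ge a\}$ and $\Pr\{U<b\}$.

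The remaining term is $\Pr\{U\le1-y\}$ with $y=a-1$. It vanishes if $y\ge1$. Otherwise it is at most $e^{ng(a)/2}$, because $g(1+y)-g(1-y)=\log\frac{1+y}{1-y}-2y\ge0$. ∎

Now consider two systems that satisfy these hypotheses and share $N,K,M,\delta,\mu$, but have different noise variances. Denote their parameters by $S_j,a_j,b_j$ for $j=1,2$. Since $g<0$ away from $1$, the condition

$$S_2\ge\max\left(\frac{g(a_1)}{g(a_2)},\frac{g(b_1)}{g(b_2)}\right)S_1$$

makes each term of (7) no larger for the second system than for the first. So if the bound (7) is at most $\alpha$ for the first system, the second fails with probability at most $\alpha$. This is the sensor-count rule of [1, Theorem 2], with its hypothesis placed on the bound (7). We do not claim the rule when only the actual failure probability of the first system is known to be at most $\alpha$.

**The critical tolerance.** A particular signal sequence may allow a larger $\delta$ than Theorem 1 guarantees. The next theorem decides the literal statement of [1] for every sequence and for every $\delta$ except at most one boundary value. For $\tau>0$, define

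$$L_{\mathcal{J}}(\tau,S)=\frac1\tau\sum_{s=1}^S\log\left(1+\frac{\tau e_{s,\mathcal{J}}}{S}\right),\qquad \mu_*=\min_{\mathcal{J}\ne\mathcal{I}}\ \inf_{\tau>0}\ \liminf_{S\to\infty}L_{\mathcal{J}}(\tau,S).$$

By (2), $\mu\le\mu_*\le\infty$.

**Theorem 2:** Consider any signal sequence in the model of Section II, with $M>K$. If $0<\delta<(1-K/M)\mu_*$, then $\Pr\{\mathrm{E}(\mathit{failure})\}\to0$. If $\delta>(1-K/M)\mu_*$, then $\limsup_{S\to\infty}\Pr\{\mathrm{E}(\mathit{failure})\}>0$.

*Proof:* By (4),

$$R_{\mathcal{J}}-\sigma^2=W_{\mathcal{J}}+\sigma^2(U_{\mathcal{J}}-1),\qquad W_{\mathcal{J}}=\frac1S\sum_{s=1}^Se_{s,\mathcal{J}}u_{s,\mathcal{J}}\ge0 .$$

The term $\sigma^2(U_{\mathcal{J}}-1)$ tends to zero in probability. Since $W_{\mathcal{I}}=0$, the set $\mathcal{I}$ is typical with probability tending to one.

Put $\theta=\tau d/2$. By (6) and independence,

$$\mathbb{E}e^{-\theta W_{\mathcal{J}}}=\prod_{s=1}^S\left(1+\frac{\tau e_{s,\mathcal{J}}}{S}\right)^{-d/2}=e^{-\theta L_{\mathcal{J}}(\tau,S)} .$$

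For $t>0$, splitting this expectation according to whether $W_{\mathcal{J}}\le t$ gives

$$e^{-\theta t}\Pr\{W_{\mathcal{J}}\le t\}\le e^{-\theta L_{\mathcal{J}}(\tau,S)}\le\Pr\{W_{\mathcal{J}}\le t\}+e^{-\theta t}. \tag{8}$$

Suppose that $\eta<\mu_*$. Choose $\eta<t<t'<\mu_*$ and let $\mathcal{J}\ne\mathcal{I}$. The first inequality of (8) gives $\limsup_S\Pr\{W_{\mathcal{J}}\le t\}\le e^{-\theta(t'-t)}$ for every $\theta>0$, so $\Pr\{W_{\mathcal{J}}\le t\}\to0$. If $\mathcal{J}$ is typical, then $W_{\mathcal{J}}\le t$ or $\sigma^2|U_{\mathcal{J}}-1|>t-\eta$. Both probabilities tend to zero, and there are finitely many sets $\mathcal{J}$. This proves the first assertion.

Suppose that $\eta>\mu_*$. Choose $\mathcal{J}\ne\mathcal{I}$, $\tau$ and $t$ such that $\ell:=\liminf_SL_{\mathcal{J}}(\tau,S)<t<\eta$. The second inequality of (8) gives

$$\limsup_{S\to\infty}\Pr\{W_{\mathcal{J}}\le t\}\ge e^{-\theta\ell}-e^{-\theta t}>0 .$$

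The set $\mathcal{J}$ is typical whenever $W_{\mathcal{J}}\le t$ and $\sigma^2|U_{\mathcal{J}}-1|<\eta-t$. The latter event has probability tending to one, which proves the second assertion. ∎

For uniformly bounded signals, the inequalities $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$ give $L_{\mathcal{J}}(\tau,S)=S^{-1}\sum_{s\le S}e_{s,\mathcal{J}}+O(\tau/S)$. The minimum over $\mathcal{J}$ is attained by a set that misses a single index, so

$$\mu_*=\min_{i\in\mathcal{I}}\ \liminf_{S\to\infty}\frac1S\sum_{s=1}^Sx_s(i)^2 .$$

For such signals, the critical tolerance is set by the smallest average energy of a support coordinate.

## V. Conclusions and Future Works

For independent Gaussian matrices and noise, coefficients bounded away from zero, and $0<\delta<(1-K/M)\mu$, the PSM limit of Park, Jang and Lee follows from one normalization, one pointwise inequality and the law of large numbers. The same representation yields the known exponential bound and the critical tolerance of each signal sequence.

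Two cases lie outside these arguments. Theorem 2 does not decide the boundary value $\delta=(1-K/M)\mu_*$ for general signals. Also, Lemma 1 uses the independence of the sensing matrices, so it does not cover a matrix shared by all sensors, which is the setting of Tang and Nehorai [8].
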